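\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\hw}{\widehat w}
\newcommand{\hr}{\widehat\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\pen}{pen}

\title{Byzantine-Robust Distributed Learning:\\
Minimax Rates for Convex Losses in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
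\maketitle

\begin{abstract}
Suppose that $m$ machines store $n$ data points each, and that an $\alpha$
fraction of them are Byzantine and know all the data. The usual benchmark for
learning in this model is the rate $\frac{\alpha}{\sqrt n}+\frac1{\sqrt{nm}}$.
We determine the minimax excess risk for convex and for strongly convex losses
with bounded gradients, as a function of $\alpha$, $n$, $m$, the dimension and
the smoothness, up to a factor $\log^3(nm)$. The benchmark turns out to be
attainable in much higher dimension than covering arguments allow, but not in
every dimension. With one Byzantine machine out of three, the minimax rate in
high dimension is $n^{-1/4}$ for Lipschitz convex losses and $n^{-1/3}$ for
smooth ones, although each normal machine could achieve $n^{-1/2}$ alone. The
reason is that every accurate learner memorizes sampling noise, and a Byzantine
machine can choose its noise to be harmful. We also give a one-round algorithm,
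with one vector sent per machine, that is minimax optimal for high-dimensional
Lipschitz convex losses when the local samples are large.
\end{abstract}

\section{Introduction}

Training data are often held by many machines, not all of which can be trusted.
The Byzantine model makes no assumption about the untrusted ones: they may
collude, inspect the whole system and send arbitrary messages. \citet{yin} asked
how accurately one can learn in their presence. In their formulation, $N=nm$
independent data points are drawn once and stored on $m$ machines. Of these,
$q=\alpha m$ are Byzantine and have complete knowledge of the data. They
identified the rate
\begin{equation}\label{eq:Delta}
\Delta:=\frac{\alpha}{\sqrt n}+\frac1{\sqrt{nm}},
\end{equation}
showed that it is optimal for strongly convex losses when the dimension $d$ is
fixed, and left open the fundamental limits in high dimensions.

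There is good reason to expect that $d$ plays no role when the gradients are
bounded in norm. Without Byzantine machines, convex losses can then be learned at
the rate $1/\sqrt N$ in every dimension \citep{ssss}. With Byzantine machines,
\citet{aal} attain $\widetilde O(\Delta+1/n)$ for smooth convex losses in every
dimension, provided that each normal machine draws a fresh sample in each round.
For stored data, the existing analyses bound the gradient error uniformly over the
parameter space, which costs $\sqrt{d/N}$. This leaves two possibilities. Either
the dimension enters only through the analysis, or Byzantine machines that know
the data have a power that \eqref{eq:Delta} does not capture.

We show that they do have such a power, and we measure it up to logarithmic
factors. Besides biasing the learner, they can make it \emph{overfit the data of
the normal machines}. The strength of this attack is governed by a new quantity,
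\begin{equation}\label{eq:a}
a:=\sqrt{\frac{\alpha}{nm}}+\frac{\alpha}{n}=\frac{\sqrt{qn}+q}{N}.
\end{equation}
Roughly speaking, the Byzantine machines can shift a gradient estimate by
$\alpha/\sqrt n$, but only along the few directions in which the normal gradients
fluctuate strongly. In a direction of their own choice they can shift it by $a$.
The first term of \eqref{eq:a} dominates whenever $n\ge q$, and in particular in
the regime $n\gtrsim m$ emphasized by \citet{yin}.

\subsection{Our Contributions}

Let the gradients be bounded by $G$, let the losses be $L$-smooth, and let the
parameter space have diameter $D$. For $\ell,\kappa\ge0$ define
\begin{align}
\Psi_\ell&:=\min\Big\{a^{1/2},\ \Big(\frac{a^3d}{N}\Big)^{1/4},\
(\ell a^2)^{1/3},\ \Big(\frac{\ell a^4d}{N}\Big)^{1/5}\Big\},\label{eq:Psi}\\
\Phi_\kappa&:=\min\Big\{h,\ a\sqrt{\frac{hd}{N}}\Big\},
\qquad\text{where } h:=\min\{a,\kappa a^2\}.\label{eq:Phi}
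\end{align}
The first two results hold for all $n,m,d$ and all
$\frac1m\le\alpha\le\frac12-\epsilon$.
\begin{itemize}
\item \textbf{Convex losses:} the minimax expected excess risk is
$\widetilde\Theta\big(GD(\Delta+\Psi_\ell)\big)$, where $\ell=LD/G$.
\item \textbf{$\lambda$-strongly convex losses:} it is
$\widetilde\Theta\big(\frac{G^2}{\lambda}(\Delta^2+\Phi_\kappa)\big)$, where
$\kappa=L/\lambda$. In contrast, the minimizer itself can be estimated to accuracy
$\widetilde O(G\Delta/\lambda)$ for every $d$ and $L$.
\item \textbf{One-round algorithm:} if $\alpha\le\frac15$ and $n\ge m^3/\alpha$,
one vector from each machine suffices for excess risk
$\widetilde O(GD(\alpha/N)^{1/4})$. This is minimax optimal when $d$ and $\ell$
are large.
\end{itemize}
The hidden factors do not depend on $d$ or $L$. The upper bounds allow the
Byzantine set to be chosen after the data are seen. The lower bounds hold for
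unlimited communication and computation, even if the set is chosen in advance and
its machines only alter their data and then follow the protocol.

The main difficulty in the upper bound is that a low empirical loss proves
nothing, even on held-out data, because the adversary knows those data too. We
therefore admit a candidate only if, for every set of $q$ machines, it has a short
approximate description that avoids those machines. The key step is to show that
a good candidate of this kind exists: the contribution of any $2q$ uncorrupted
machines can be imitated, up to an error of $\widetilde O(a)$, by a sparse
reweighting of the other machines' data. For the lower bound, we disguise a
harmful direction as the sampling noise of the Byzantine machines, and show that
an accurate learner must move along it.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $[m]=\{1,\dots,m\}$,
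and $\avg_T$ for the average over $i\in T$. For a distribution $\rho$ on
parameters, $\E_\rho$ is the expectation over $w\sim\rho$ and $w_\rho=\E_\rho w$.
The letters $c,C$ and the symbol $\lesssim$ stand for constants, which in the
upper bounds may depend on $\epsilon$. The symbols $\widetilde O$ and
$\widetilde\Theta$ also hide powers of $\log N$.

\section{Related Work}

Statistical guarantees against Byzantine machines were given by \citet{feng},
\citet{csx} and \citet{yin}. For bounded gradients, the median-based method of
\citet{yin} has rate $\widetilde O(\alpha/\sqrt n+\sqrt{d/N}+1/n)$, under a
skewness condition and for $d\lesssim m$. \citet{suxu} and \citet{zhu} use
high-dimensional robust mean estimators to obtain
$\widetilde O(\sqrt{\alpha/n}+\sqrt{d/N})$, and \citet{gao} prove a similar bound
for centralized learning. These rates are optimal when only the operator norm of
the gradient covariance is bounded. In that class the term $\sqrt{d/N}$ is present
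even without an adversary, so it does not reveal whether robustness has a
dimension cost of its own.

\citet{boudou} show that particular robust gradient methods are less stable under
Byzantine failures than under data poisoning. Our bounds concern all algorithms,
and show that the two threats have the same minimax rate when the poisoner sees
the data. \citet{bv} show that subsampling neutralizes an adversary's knowledge of
the sample, at a cost that grows with the size of the domain.

We borrow several ideas. Convex penalties that are invisible on the sample were
used by \citet{ssss} and \citet{feldman} to defeat empirical risk minimization.
The correlation of accurate estimators with their sampling noise underlies tracing
attacks \citep{dwork} and memorization lower bounds \citep{attias}. We combine the
two into an attack on every learner. Our upper bound uses the Gibbs distributions
of \citet{gll}, the Bregman decomposition of \citet{cly}, sample compression
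\citep{lw}, a PAC-Bayes inequality \citep{catoni}, and a min-max tournament as in
\citet{ll}. Exchangeability was used by \citet{ghazi} to bound the effect of
deleting a user in private learning. Our one-round aggregation rule relaxes the
safe area of Byzantine vector agreement \citep{mhvg}.

\section{Problem Setup}

Let $\W\subset\R^d$ be compact and convex with nonempty interior. Machine
$i\in[m]$ stores $z^{i,1},\dots,z^{i,n}$. All $N$ points are drawn independently
from an unknown distribution $\D$, and we call them the \emph{clean} data. The
population loss is $F(w)=\E_{z\sim\D}f(w;z)$, and $w^*$ minimizes it over $\W$.

\begin{asm}\label{asm}
For every $z$, the function $f(\cdot;z):\R^d\to\R$ is convex with $L$-Lipschitz
gradient, and $\|\nabla f(w;z)\|\le G$ for all $w\in\W$.
\end{asm}

An adversary who knows $\D$, the algorithm and the clean data selects a set $\B$
of at most $q=\alpha m$ machines and controls their messages. Throughout, $q$ is
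an integer with $1\le q\le(\frac12-\epsilon)m$ for a fixed $\epsilon>0$. The
master knows $\W$, $f$ and $q$, replaces malformed messages by a default value,
and outputs $\hw\in\W$.

\begin{definition}[Minimax risk]
The minimax risk of a class of problems $(\W,f)$ is
\[
\sup_{(\W,f)}\ \inf_{\mathrm{algorithm}}\ \sup_{\D,\ \mathrm{adversary}}\
\E\big[F(\hw)-F(w^*)\big].
\]
We denote it by $\mathcal R_{\rm cvx}$ for the problems that satisfy
Assumption~\ref{asm} with $\operatorname{diam}\W\le D$, and by
$\mathcal R_{\rm sc}$ for those that satisfy Assumption~\ref{asm} with every
$f(\cdot;z)$ being $\lambda$-strongly convex.
\end{definition}

Rescaling $f$ and $w$ shows that $\mathcal R_{\rm cvx}/(GD)$ depends on $G,L,D$
only through $\ell=LD/G$, and that $\lambda\mathcal R_{\rm sc}/G^2$ depends on
$G,L,\lambda$ only through $\kappa=L/\lambda$. We will use three elementary facts.
First, $a\le\min\{1,\Delta\}$. Second, $\Phi_\kappa$ is concave in $\kappa$ and
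$\Phi_0=0$. Third, comparing the four terms one at a time shows that for
$\delta>0$ and $r=a/\delta$,
\begin{equation}\label{eq:equiv}
\delta\le\Psi_\ell\iff\delta^2\le\Phi_{\ell/\delta}\iff
\delta\le\min\{r,\ell r^2\}\cdot\min\{1,r^2d/N\}.
\end{equation}
The last form explains the rate. A learner aiming at accuracy $\delta$ can be
displaced by a distance $r$. This costs $\min\{r,\ell r^2\}$ on a fraction
$\min\{1,r^2d/N\}$ of the population that the sample has missed.

\section{Robust Learning with Certified Distributions}\label{sec:alg}

We describe the algorithm for strongly convex losses, scaled so that
$G=\lambda=1$, and for $n\ge2$. The case $n=1$ is reduced to this one in
Appendix~\ref{app:sc}. Each machine uses $n_1=\lfloor n/2\rfloor$ points for
\emph{training} and another $n_1$ for \emph{validation}. Let $N_1=mn_1$. Given a
parameter $u\ge1$, set
\begin{equation}\label{eq:par}
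t=3q\log N,\qquad s=\frac{24\sqrt{qnt}}{\epsilon},\qquad
\bar a=\frac{13\sqrt{qn}+108t}{\epsilon N_1},\qquad
\beta=\frac{4\epsilon u}{\bar a^2}.
\end{equation}
Note that $\bar a\lesssim a\log N$.

\begin{definition}[Simple weights]\label{def:simple}
An array $\omega\in\mathbb Z_{\ge0}^{m\times n_1}$ is \emph{simple} if
$\sum_{i,j}\omega_{ij}\ge2\epsilon N_1$ and $\omega_{ij}=1+\nu_i+c_{ij}$ for
integers satisfying $\sum_i|\nu_i|\le4q$ and $\sum_{i,j}|c_{ij}|\le s$. Its
\emph{Gibbs distribution} $\rho_\omega$ has density on $\W$ proportional to
$\exp\big(-\frac{\beta}{N_1}\sum_{i,j}\omega_{ij}f(w;z^{i,j})\big)$, where the sum
is over the training points.
\end{definition}

The convex $\beta$-Lipschitz functions on $\W$ that vanish at a fixed point form a
totally bounded set in the supremum norm. Fix a finite $\frac14$-net inside this
set. The \emph{candidates} are the distributions on $\W$ with density proportional
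to $e^{-V}$, for $V$ in the net. The size of the net does not enter our bounds.

\begin{definition}[Certified candidate]
A candidate $\rho$ is \emph{certified} if for every $I\subset[m]$ with $|I|=q$
there is a simple $\omega$ that vanishes on the rows in $I$ and satisfies
$\KL(\rho\|\rho_\omega)\le4u$. Here $\rho_\omega$ is computed from the reported
data.
\end{definition}

\begin{algorithm}[h]
\caption{Tournament of Certified Distributions}\label{alg:main}
\begin{algorithmic}
\State \emph{Worker machines:} report their training and validation data.
\State \emph{Master machine:} find the set $\mathcal C$ of certified candidates.
If it is empty, output any point of $\W$.
\State Let $\widetilde F_i$ be the average loss on the validation data reported by
machine $i$.
\State For $\rho,\rho'\in\mathcal C$, let $\Gamma(\rho,\rho')$ be the mean of the
numbers $\E_\rho\widetilde F_i-\E_{\rho'}\widetilde F_i$, $i\in[m]$, after
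removing the $q$ largest and the $q$ smallest.
\State Choose $\hr\in\arg\min_{\rho\in\mathcal C}\max_{\rho'\in\mathcal C}
\Gamma(\rho,\rho')$ and output its mean $\hw$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees}

\paragraph{Strongly Convex Losses:}
The parameter $u$ limits the information that the Byzantine machines can put into
$\hr$. A small $u$ prevents overfitting, but makes the distributions more diffuse.

\begin{theorem}\label{thm:sc}
Suppose that Assumption~\ref{asm} holds and that every $f(\cdot;z)$ is
$\lambda$-strongly convex. For every $u\ge1$, the output of
Algorithm~\ref{alg:main} satisfies
\begin{align}
\E\|\hw-w^*\|^2&\lesssim\frac{G^2}{\lambda^2}
\Big(\Delta^2+\frac{a^2d}{u}\Big)\log^2N,\label{eq:param}\\
\E\big[F(\hw)-F(w^*)\big]&\lesssim\frac{G^2}{\lambda}
\Big(\Delta^2+\frac{a^2d}{u}+h\min\Big\{1,\frac uN\Big\}\Big)\log^3N.
\label{eq:risk}
\end{align}
The choice $u=\max\{1,a\sqrt{dN/h},a^2d/h\}$ gives
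$\mathcal R_{\rm sc}\lesssim\frac{G^2}{\lambda}(\Delta^2+\Phi_\kappa)\log^3N$.
\end{theorem}

The proof is in Appendix~\ref{app:sc}. Taking $u=d$ in \eqref{eq:param} gives
parameter error $\widetilde O(G\Delta/\lambda)$, with no dependence on $d$ or $L$.

\paragraph{Non-strongly Convex Losses:}
Here we add a quadratic regularizer before running the algorithm.

\begin{theorem}\label{thm:cvx}
$\mathcal R_{\rm cvx}\lesssim GD\,(\Delta+\Psi_\ell)\log^3N$.
\end{theorem}

The proof is in Appendix~\ref{app:cvx}. Once $\ell\ge a^{-1/2}$, smoothness no
longer helps, and $\Psi_\ell$ is the minimum of its first two terms. We call this
the Lipschitz case. For every $\ell$, the benchmark $\Delta$ is attained whenever
$d\le N\Delta^4/a^3$.

\subsection{Comparisons}

Table~\ref{tab} evaluates the rates for a constant $\alpha$ and $n\ge m$, where
$\Delta\asymp n^{-1/2}$ and $a\asymp N^{-1/2}$. The term $\sqrt{d/N}$ of a covering
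argument exceeds $\Delta$ as soon as $d\gg m$. In the Lipschitz case the benchmark
is in fact attainable up to $d\asymp m^{5/2}n^{1/2}$. The rate then deteriorates
until $d\asymp N^{3/2}$, where it settles at $N^{-1/4}$. Setting $m=3$ and $q=1$
gives the example in the abstract.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Losses & Fixed $d$ & Every $d$\\\hline
Convex, $\ell\ge N^{1/4}$ & $n^{-1/2}$ &
$n^{-1/2}+\min\{N^{-1/4},\,d^{1/4}N^{-5/8}\}$\\\hline
Convex, $\ell=1$ & $n^{-1/2}$ &
$n^{-1/2}+\min\{N^{-1/3},\,d^{1/5}N^{-3/5}\}$\\\hline
Strongly convex, $\kappa\ge N^{1/2}$ & $n^{-1}$ &
$n^{-1}+\min\{N^{-1/2},\,d^{1/2}N^{-5/4}\}$\\\hline
Strongly convex, $\kappa\le m$ & $n^{-1}$ & $n^{-1}$\\\hline
\end{tabular}
\caption{Normalized minimax excess risk, up to logarithmic factors, for constant
$\alpha$ and $n\ge m$.}\label{tab}
\end{table}

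\section{Robust One-round Algorithm}

Algorithm~\ref{alg:main} transmits all the data. When the local samples are large,
the high-dimensional rate can be reached with one vector per machine. By
convexity, any point in the convex hull of good models is good, so the master only
needs to get close to the hull of the normal messages. Algorithm~\ref{alg:one}
makes this possible by having each machine average many independent solutions. Its
message is then nearly Gaussian along every direction of large variance.

\begin{algorithm}[h]
\caption{One-round Algorithm with Block Averaging}\label{alg:one}
\begin{algorithmic}
\Require $w^0\in\W$ and
$\lambda=\frac GD\big(\sqrt{m/n}+(\alpha/N)^{1/4}\big)$.
\State \emph{Worker machine $i$:} form $m$ disjoint blocks of $\lfloor n/m\rfloor$
points. On each block, minimize the average loss plus $\frac\lambda2\|w-w^0\|^2$
over $\W$. Send the mean $w^i$ of the $m$ minimizers.
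\State \emph{Master machine:} output
$\hw\in\arg\min_{w\in\W}\max_{|I|=q}\dist\big(w,\conv\{w^i:i\notin I\}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Suppose that Assumption~\ref{asm} holds, $\operatorname{diam}\W\le D$,
$\alpha\le\frac15$ and $n\ge m$. Then Algorithm~\ref{alg:one} satisfies
\[
\E\big[F(\hw)-F(w^*)\big]\lesssim
GD\Big(\Big(\frac{\alpha}{nm}\Big)^{1/4}+\sqrt{\frac mn}\Big)\log^2N.
\]
\end{theorem}

The proof is in Appendix~\ref{app:one}. The first term dominates when
$n\ge m^3/\alpha$. It then matches the lower bound below if $d\ge N/a$ and
$\ell\ge a^{-1/2}$.

\section{Lower Bound}

The rates of Section~\ref{sec:alg} cannot be improved by more than the logarithmic
factor.

\begin{theorem}\label{thm:lb}
There is a universal $c>0$ such that for all $n,m,d$, $1\le q<m/2$, $\ell\ge0$
and $\kappa\ge1$,
\[
\mathcal R_{\rm cvx}\ge c\,GD\,(\Delta+\Psi_\ell),\qquad
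\mathcal R_{\rm sc}\ge c\,\frac{G^2}{\lambda}(\Delta^2+\Phi_\kappa).
\]
This holds even if $\B$ is chosen before the data are drawn, and the Byzantine
machines only replace their own data and then follow the protocol.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. The idea for $n\ge q$ is as follows. Each
loss is a noisy linear function plus penalties along a random subset of
exponentially many directions. Some direction $v$ is penalized in the population
but nowhere in the sample. The Byzantine machines find it and draw their linear
terms so that their noise sums to $\sqrt{qn}\,v$. Since $v$ is itself Gaussian and
unseen, the linear terms look exactly like clean data. A learner that follows a
linear signal of strength $\delta$ must also follow the noise, and so moves by
about $\sqrt{qn}/(N\delta)$ along $v$.

The error criterion matters here. Theorem~\ref{thm:lb} concerns the expected risk,
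and hence also limits guarantees that hold with probability $1-1/N$. It does not
prevent the master from trusting one random machine, which gives the
single-machine rate but fails with probability $\alpha$.

\section{Conclusions}

We have found the minimax excess risk of Byzantine-robust learning for convex and
strongly convex losses with bounded gradients, in every dimension and up to a
factor $\log^3N$. In addition to the known bias, it contains the cost of
overfitting induced by the adversary. This cost separates stored data from fresh
samples, and excess risk from parameter error.

Some questions remain. Algorithm~\ref{alg:main} is an exhaustive search, and the
master in Algorithm~\ref{alg:one} solves a convex problem with $\binom mq$ terms.
We do not know whether the full rate is attainable in polynomial time or with
little communication. Our upper bounds also require each loss to be convex,
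whereas \citet{yin} require this only of the population loss. The minimax rate of
that larger class may be worse.

\begin{thebibliography}{99}\small
\bibitem[Alistarh et al.(2018)]{aal} D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine
stochastic gradient descent. \emph{NeurIPS}, 2018.
\bibitem[Attias et al.(2024)]{attias} I. Attias, G. K. Dziugaite, M. Haghifam,
R. Livni, D. M. Roy. Information complexity of stochastic convex optimization:
Applications to generalization and memorization. arXiv:2402.09327, 2024.
\bibitem[Blanc and Valiant(2024)]{bv} G. Blanc, G. Valiant. Adaptive and oblivious
statistical adversaries are equivalent. arXiv:2410.13548, 2024.
\bibitem[Bobkov and Ledoux(2000)]{bl} S. Bobkov, M. Ledoux. From Brunn--Minkowski
to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{GAFA}, 2000.
\bibitem[Boucheron et al.(2013)]{blm} S. Boucheron, G. Lugosi, P. Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.
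\bibitem[Boudou et al.(2026)]{boudou} T. Boudou, B. Le Bars, N. Gupta, A. Bellet.
Tight stability bounds for robust distributed learning: Byzantine failures hurt
generalization more than data poisoning. \emph{ICML}, 2026.
\bibitem[Carmon et al.(2023)]{cly} D. Carmon, R. Livni, A. Yehudayoff. The sample
complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
\bibitem[Catoni(2007)]{catoni} O. Catoni. \emph{PAC-Bayesian Supervised
Classification}. IMS, 2007.
\bibitem[Chen et al.(2017)]{csx} Y. Chen, L. Su, J. Xu. Distributed statistical
machine learning in adversarial settings: Byzantine gradient descent.
\emph{POMACS}, 2017.
\bibitem[Dwork et al.(2015)]{dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman,
S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Feldman(2016)]{feldman} V. Feldman. Generalization of ERM in stochastic
convex optimization: The dimension strikes back. \emph{NeurIPS}, 2016.
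\bibitem[Feng et al.(2014)]{feng} J. Feng, H. Xu, S. Mannor. Distributed robust
learning. arXiv:1409.5937, 2014.
\bibitem[Gao et al.(2025)]{gao} C. Gao, A. Lowy, X. Zhou, S. J. Wright. Optimal
rates for robust stochastic convex optimization. \emph{FORC}, 2025.
\bibitem[Ghazi et al.(2023)]{ghazi} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi,
R. Meka, C. Zhang. On user-level private convex optimization. \emph{ICML}, 2023.
\bibitem[Gopi et al.(2022)]{gll} S. Gopi, Y. T. Lee, D. Liu. Private convex
optimization via exponential mechanism. \emph{COLT}, 2022.
\bibitem[Klochkov and Zhivotovskiy(2021)]{kz} Y. Klochkov, N. Zhivotovskiy.
Stability and deviation optimal risk bounds with convergence rate $O(1/n)$.
\emph{NeurIPS}, 2021.
\bibitem[Lecu\'e and Lerasle(2020)]{ll} G. Lecu\'e, M. Lerasle. Robust machine
learning by median-of-means: Theory and practice. \emph{Ann. Statist.}, 2020.
\bibitem[Littlestone and Warmuth(1986)]{lw} N. Littlestone, M. Warmuth. Relating
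data compression and learnability. Manuscript, 1986.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L. Lov\'asz, S. Vempala. The geometry of
logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms},
2007.
\bibitem[Mendes et al.(2015)]{mhvg} H. Mendes, M. Herlihy, N. Vaidya, V. K. Garg.
Multidimensional agreement in Byzantine systems. \emph{Distrib. Comput.}, 2015.
\bibitem[Rudelson(1999)]{rud} M. Rudelson. Random vectors in the isotropic
position. \emph{J. Funct. Anal.}, 1999.
\bibitem[Shalev-Shwartz et al.(2009)]{ssss} S. Shalev-Shwartz, O. Shamir,
N. Srebro, K. Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
\bibitem[Su and Xu(2019)]{suxu} L. Su, J. Xu. Securing distributed gradient
descent in high dimensional statistical learning. \emph{POMACS}, 2019.
\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of
random matrices. \emph{Found. Comput. Math.}, 2012.
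\bibitem[Yin et al.(2018)]{yin} D. Yin, Y. Chen, K. Ramchandran, P. Bartlett.
Byzantine-robust distributed learning: Towards optimal statistical rates.
\emph{ICML}, 2018.
\bibitem[Zhu et al.(2023)]{zhu} B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao,
D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal
statistical rates. \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

Scale so that $G=\lambda=1$ and $L=\kappa$. Then $\operatorname{diam}\W\le2$ and
every excess risk is at most $2$. Since $1/N\le\Delta^2$, events of probability
$O(1/N)$ may be ignored. If $n=1$ and $\alpha>\frac18$, any output satisfies the
theorem. If $n=1$ and $\alpha\le\frac18$, we merge the machines in pairs. The
Byzantine fraction is then at most $\frac38$, and $N$, $a$ and $\Delta$ change by
constant factors. So assume $n\ge2$.

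The proof has three parts: a good certified candidate exists, the winner has a
small validation loss, and a certified candidate cannot overfit much. We use the
following standard facts.
\begin{enumerate}
\item[(F1)] \citep{bl} Let $\pi\propto e^{-V}$ on $\W$, where $V$ is
$\sigma$-strongly convex. If $\rho/\pi$ is positive and continuously
differentiable, then
$\KL(\rho\|\pi)\le\frac1{2\sigma}\E_\rho\|\nabla\log(\rho/\pi)\|^2$. For every
$\rho$ and every $1$-Lipschitz $g$, we have
$|\E_\rho g-\E_\pi g|\le\sqrt{2\KL(\rho\|\pi)/\sigma}$.
\item[(F2)] \citep[Lemma 5.12]{lv} A halfspace that contains the mean of a
log-concave distribution has probability at least $1/e$.
\item[(F3)] Fix $\phi(w;z)\in[0,A]$ and a distribution $\pi$ on $\W$. Let $P$ be
the expectation over $z\sim\D$, and $P_k$ the average over $k$ independent
samples. With probability at least $1-e^{-x}$, all $\rho$ satisfy
\[
\E_\rho P\phi\le2\,\E_\rho P_k\phi+2A\,\big(\KL(\rho\|\pi)+x\big)/k .
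\]
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$ gives
$\E\exp\big(\frac kA(\frac12P\phi-P_k\phi)\big)\le1$ for each $w$. Integrate over
$\pi$, then apply Markov's inequality and the Donsker--Varadhan formula.
\item[(F4)] Let $\xi_1,\dots,\xi_K$ be independent uniform signs. If $g$ is convex
and $\sigma$-Lipschitz, then $\Pr\{g(\xi)>\E g+x\}\le e^{-x^2/(8\sigma^2)}$
\citep[Theorem 6.10]{blm}. If $A_l$ are symmetric $p\times p$ matrices with
$\|\sum A_l^2\|\le\sigma^2$, then
$\Pr\{\lambda_{\max}(\sum\xi_lA_l)\ge x\}\le pe^{-x^2/(2\sigma^2)}$
\citep[Theorem 1.2]{tropp}.
\end{enumerate}
In this appendix, $\rho_\omega$ is always computed from the clean data. If
$\omega$ vanishes on $\B$, it coincides with the distribution computed by the
master.

\subsection{A Good Certified Candidate}

Let $\rho_\circ$ be the Gibbs distribution of the clean training data with all
weights equal to $1$. By the choice of the net, some candidate $\rho_\star$ has
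density at most $e^{1/2}\rho_\circ\le2\rho_\circ$.

\begin{lemma}\label{lem:gibbs}
$\E[\E_{\rho_\circ}F-F(w^*)]\le d/\beta+2/N_1$.
\end{lemma}
\begin{proof}
This is essentially a result of \citet{gll}. Write $\rho_\circ\propto e^{-V}$ with
$\min_\W V=0$. Shrinking $\W$ toward the minimizer by a factor $\tau\ge1$ and
using convexity gives $\int_\W e^{-\tau V}\ge\tau^{-d}\int_\W e^{-V}$.
Differentiating at $\tau=1$ yields $\E_{\rho_\circ}V\le d$. Hence the training
loss of $\rho_\circ$ exceeds that of $w^*$ by at most $d/\beta$. By (F1),
replacing one training point changes $\rho_\circ$ by at most $2\beta/N_1^2$ in KL
divergence, and so changes each $\E_{\rho_\circ}f(\cdot;z)$ by at most $2/N_1$.
Exchanging a training point with a fresh one shows that the expected gap between
the population and training losses is at most $2/N_1$.
\end{proof}

The next lemma shows that one random half of a set of vectors can imitate the
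other half after a sparse correction. Without the correction, the error would be
of order $\sqrt{Kt}$ rather than $\sqrt K+t$. This is the difference between
$\alpha/\sqrt n$ and $a$.

\begin{lemma}\label{lem:swap}
Let $x_l^+,x_l^-$, $l\in[K]$, be vectors of norm at most $1$ in a Hilbert space.
Let $(y_l,y_l')$ be the $l$-th pair in uniformly random order, independently over
$l$. Let $t\ge\log(2K)$. With probability at least $1-2e^{-t}$, there is
$c\in\{-1,0,1\}^K$ such that
\[
\|c\|_1\le24\sqrt{Kt}\qquad\text{and}\qquad
\Big\|\sum_ly_l-\sum_l(1+c_l)y_l'\Big\|\le13\sqrt K+108t .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:swap}.
\end{proof}

\begin{lemma}\label{lem:cert}
With probability at least $1-\frac2{\epsilon N}$, the candidate $\rho_\star$ is
certified, whatever the adversary does.
\end{lemma}
\begin{proof}
Fix $J\subset[m]$ with $|J|=2q$. Since $m-2q\ge2\epsilon m$, we can split $J$ into
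at most $1/\epsilon$ parts of size at most $m-2q$. For each part $J_0$, fix a set
$J_0'$ of the same size outside $J$. Pair the $K=|J_0|n_1\le qn$ training points
of $J_0$ with those of $J_0'$.

Swapping points within these pairs changes neither the law of the data nor
$\rho_\circ$. We may therefore condition on the unordered pairs and on the other
training points, and apply Lemma~\ref{lem:swap} to the gradient fields
$\nabla f(\cdot;z)$ in the Hilbert space $L^2(\rho_\circ;\R^d)$. By a union bound,
its conclusion holds for all $J$ and all their parts, except with probability
$2m^{2q}e^{-t}/\epsilon\le2/(\epsilon N)$.

On this event, given $J$, start from unit weights and set the rows in $J$ to zero.
For each part $J_0$, add $1+c_l\ge0$ to the weight of the $l$-th point of $J_0'$.
The resulting $\omega$ is simple, and by the triangle inequality
\[
\Big\|\frac1{N_1}\sum_{i,j}(\omega_{ij}-1)\nabla f(\cdot;z^{i,j})
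\Big\|_{L^2(\rho_\circ)}\le\bar a .
\]
The field on the left is $\beta^{-1}\nabla\log(\rho_\circ/\rho_\omega)$. The
potential of $\rho_\omega$ is $2\epsilon\beta$-strongly convex, so (F1) gives
$\KL(\rho_\circ\|\rho_\omega)\le\beta\bar a^2/(4\epsilon)=u$. Using
$x\log x\ge-1/e$, we get
\[
\KL(\rho_\star\|\rho_\omega)\le\tfrac12+2\,\E_{\rho_\circ}
\big(\log(\rho_\circ/\rho_\omega)\big)_+\le\tfrac12+2(u+1/e)\le4u .
\]
Given $I$, apply this with any $J\supseteq I\cup\B$ of size $2q$.
\end{proof}

\subsection{The Tournament}

For $w\in\W$ define
\[
\Lambda(w)=\ip{\nabla F(w^*)}{w-w^*},\qquad
B(w;z)=f(w;z)-f(w^*;z)-\ip{\nabla f(w^*;z)}{w-w^*}.
\]
Then $\Lambda\ge0$, $B(w;z)\ge\frac12\|w-w^*\|^2$, and
$F(w)-F(w^*)=\Lambda(w)+PB(w)$. Let $F_i$ be the average loss on the clean
validation data of machine $i$, and let $P_T$ be the average over the clean
validation data of the machines in $T$. Let $\mathcal T$ be the family of sets of
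$m-2q$ machines. Put
\[
X_T(\rho)=\E_\rho[\Lambda+P_TB],\qquad
\zeta_i=\nabla F_i(w^*)-\nabla F(w^*),\qquad
Z=\max_{T\in\mathcal T}\|\avg_T\zeta_i\|.
\]
We have $2\epsilon mZ\le\|\sum_i\zeta_i\|+2q\max_i\|\zeta_i\|$. Also
$\E\|\sum_i\zeta_i\|^2\le m/n_1$, and the bounded difference inequality gives
$\E\max_i\|\zeta_i\|^2\lesssim(\log m)/n$. Hence $\E Z^2\lesssim\Delta^2\log N$.

The quantity $\avg_T(\E_\rho F_i-F_i(w^*))$ equals
$X_T(\rho)+\ip{\avg_T\zeta_i}{w_\rho-w^*}$. Since $\|w_\rho-w^*\|^2\le2X_T(\rho)$,
it follows that for all $\rho$ and all $T\in\mathcal T$,
\begin{equation}\label{eq:sand}
\tfrac12X_T(\rho)-Z^2\le\avg_T\big(\E_\rho F_i-F_i(w^*)\big)
\le\tfrac32X_T(\rho)+Z^2 .
\end{equation}
If $q$ entries of a list are changed, the new $k$-th order statistic lies between
the old ones of ranks $k-q$ and $k+q$. Thus $\Gamma(\rho,\rho')$ lies between the
minimum and the maximum over $T\in\mathcal T$ of
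$\avg_T(\E_\rho F_i-\E_{\rho'}F_i)$. Let $X_\star=\max_TX_T(\rho_\star)$. When
$\rho_\star$ is certified, \eqref{eq:sand} and the choice of $\hr$ show that for
some $T\in\mathcal T$,
\[
\tfrac12X_T(\hr)-\tfrac32X_\star-2Z^2\le\Gamma(\hr,\rho_\star)
\le\max_{\rho'\in\mathcal C}\Gamma(\rho_\star,\rho')\le\tfrac32X_\star+2Z^2 .
\]
Nonnegativity and $\rho_\star\le2\rho_\circ$ give
$X_\star\le X_{[m]}(\rho_\circ)/\epsilon$. For this $T$, therefore,
\begin{equation}\label{eq:Y}
X_T(\hr)\le Y:=\frac6\epsilon X_{[m]}(\rho_\circ)+8Z^2,\qquad
\E Y\lesssim\Big(\Delta^2+\frac{a^2d}{u}\Big)\log^2N .
\end{equation}
The bound on $\E Y$ uses Lemma~\ref{lem:gibbs}, \eqref{eq:par}, and the
independence of $\rho_\circ$ from the validation data. As $\|\hw-w^*\|^2\le2Y$,
this proves \eqref{eq:param}.

\subsection{Generalization of the Winner}

Let $r=\bar a/\epsilon$ and $b=\min\{2r,\kappa r^2\}\lesssim h\log^2N$. For
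$w,w'\in\W$ with $\|w-w'\|\le r$, we claim that
\begin{equation}\label{eq:B}
B(w;z)\le2B(w';z)+b .
\end{equation}
The bound with $2r$ holds because $B$ is $2$-Lipschitz on $\W$. For the other
bound, $B$ is nonnegative and $\kappa$-smooth on $\R^d$, so
$\|\nabla B\|^2\le2\kappa B$. Hence
$B(w)\le B(w')+r\sqrt{2\kappa B(w')}+\kappa r^2/2\le2B(w')+\kappa r^2$.

We treat the large and small values of $B$ separately. For simple $\omega$, let
$w_\omega$ be the mean of $\rho_\omega$, and define
\[
\psi_\omega(z)=(B(w_\omega;z)-b)_+\in\big[0,\,2\|w_\omega-w^*\|\big],\qquad
\phi(w;z)=\min\{B(w;z),3b\}.
\]
The number of pairs $(\omega,T)$ with $\omega$ simple and $T\in\mathcal T$ is at
most $M=(2m+1)^{4q}(2N_1+1)^sm^{2q}$. Let $k=(m-2q)n_1\gtrsim N$ and
\[
\eta=\frac{\log(NM)}{k}\lesssim\frac{q\sqrt n}{N}\log^{3/2}N\le\Delta\log^{3/2}N .
\]
Condition on the clean training data. Apply (F3) to $\psi_\omega$, which does not
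depend on $w$, and to $\phi$ with $\pi=\rho_\omega$. With probability at least
$1-2/N$, for all pairs $(\omega,T)$ and all $\rho$,
\begin{align}
P\psi_\omega&\le2P_T\psi_\omega+4\eta\|w_\omega-w^*\|,\label{eq:large}\\
\E_\rho P\phi&\le2\,\E_\rho P_T\phi+6b\big(\KL(\rho\|\rho_\omega)/k+\eta\big).
\label{eq:small}
\end{align}

Take $T$ from \eqref{eq:Y}. Since $\hr$ is certified, there is a simple $\omega$
that vanishes on $\B$ and has $\KL(\hr\|\rho_\omega)\le4u$. By (F1),
$\|\hw-w_\omega\|\le\sqrt{4u/(\epsilon\beta)}=r$. Using \eqref{eq:B} in both
directions gives $\psi_\omega\le2B(\hw)$ and $B(\hw)\le2\psi_\omega+3b$. The second
inequality implies
\[
B(\hw;z)\le2\psi_\omega(z)+\phi(\hw;z).
\]
By Jensen's inequality, $\Lambda(\hw)+P_TB(\hw)\le Y$. So \eqref{eq:large} gives
\[
P\psi_\omega\le4Y+4\eta\big(\sqrt{2Y}+r\big).
\]
By convexity, $B(w;z)\ge B(\hw;z)$ on a halfspace containing $\hw$. Since $\hr$ is
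log-concave, (F2) yields $\phi(\hw;z)\le e\,\E_{\hr}\phi(\cdot;z)$. Then
\eqref{eq:small} and the trivial bound $\phi\le3b$ give
\[
P\phi(\hw)\lesssim Y+b\eta+b\min\{1,u/N\}.
\]
Adding these bounds and using $b\le2r$, we obtain
\[
F(\hw)-F(w^*)\lesssim Y+\eta^2+r\eta+b\min\{1,u/N\}.
\]
Since $r\lesssim\Delta\log N$, taking expectations proves \eqref{eq:risk}.

Finally, consider the stated choice of $u$. If $a^2d/h\ge N$, then $\Phi_\kappa=h$,
and each of the last two terms in \eqref{eq:risk} is at most $h$. Otherwise
$\Phi_\kappa=a\sqrt{hd/N}$ and $u=\max\{1,a\sqrt{dN/h}\}$, and their sum is at most
$2\Phi_\kappa+1/N$. \qed

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

We work in the span of the vectors, which has dimension at most $2K$. Write
$y_l-y_l'=\xi_l(x_l^+-x_l^-)$ with independent uniform signs $\xi_l$. Let
$U=\sum_l(y_l-y_l')$ and $R=\sqrt K+6t$, and set
\[
S=\sum_l\big(x_l^+x_l^{+\top}+x_l^-x_l^{-\top}\big),\qquad
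S'=\sum_ly_l'y_l'^\top,\qquad M=tS+R^2I .
\]
The vectors $\tilde x_l^\pm=M^{-1/2}x_l^\pm$ have norm at most $1/R$, and their
outer products sum to at most $I/t$.

The function $\xi\mapsto\|M^{-1/2}U\|$ is convex and $\sqrt{2/t}$-Lipschitz, and
its mean is at most $2\sqrt K/R\le2$. By (F4), $U^\top M^{-1}U\le36$ with
probability at least $1-e^{-t}$.

Next let $A_l=t(\tilde x_l^+\tilde x_l^{+\top}-\tilde x_l^-\tilde x_l^{-\top})$.
Then $\|\sum A_l^2\|\le2t/R^2\le1/(18t)$. By (F4), $\sum\xi_lA_l\preceq I/2$ except
with probability $2Ke^{-2t}\le e^{-t}$. In that case
\[
tS'+R^2I=\tfrac t2S+R^2I-\tfrac12M^{1/2}\Big(\sum_l\xi_lA_l\Big)M^{1/2}
\succeq\tfrac14M .
\]
On both events, let $p=(tS'+R^2I)^{-1}U$, $\gamma_l=t\ip{y_l'}{p}$ and $v=R^2p$.
Then
\[
U=\sum_l\gamma_ly_l'+v,\qquad
\frac{\|\gamma\|^2}{t}+\frac{\|v\|^2}{R^2}=U^\top(tS'+R^2I)^{-1}U\le144 .
\]
So $\|v\|\le12R$, $\|\gamma\|^2\le144t$ and $\|\gamma\|_1\le12\sqrt{Kt}$.

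Clip each $\gamma_l$ to $[-1,1]$. This changes $\sum\gamma_ly_l'$ by at most
$\sum(|\gamma_l|-1)_+\le\|\gamma\|^2/4\le36t$. Round the clipped values to
adjacent integers $c_l$, independently and without bias. Then
$\E\|c\|_1\le12\sqrt{Kt}$, and the expected squared change in the sum is at most
$K/4$. By Markov's inequality, some outcome has $\|c\|_1\le24\sqrt{Kt}$ and changes
the sum by at most $\sqrt K$. The total error is at most
$12R+36t+\sqrt K=13\sqrt K+108t$. \qed

\section{Proof of Theorem~\ref{thm:cvx}}\label{app:cvx}

Scale so that $G=D=1$, and let $\delta=\Delta+\Psi_\ell\le3$. Fix $w^0\in\W$ and
add $\frac\delta2\|w-w^0\|^2$ to every loss. This changes excess risks by at most
$\delta/2$. The new losses are $\delta$-strongly convex, their gradients are
bounded by $4$, and $\kappa=1+\ell/\delta$. By concavity and \eqref{eq:equiv},
\[
\Phi_\kappa\le\Phi_1+\Phi_{\ell/\delta}\le a^2+\delta^2\le2\delta^2 .
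\]
Theorem~\ref{thm:sc} now gives excess risk $O(\delta\log^3N)$. \qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Scale so that $G=D=1$. Then $\lambda\le2$, and the regularized losses are
$3$-Lipschitz and $\lambda$-strongly convex. For such losses, \citet{kz} show that
the empirical minimizer on $g$ points has excess risk at most
$C\log(eg)\log(e/p)/(\lambda g)$ with probability $1-p$. So with probability
$1-1/N$, all $m^2$ clean block minimizers have regularized excess risk at most
$E_0=Cm\log^2N/(\lambda n)$.

Condition on this event. It imposes the same condition on each block separately,
so the block minimizers remain i.i.d. By strong convexity, they lie in a fixed set
of diameter $b=2\sqrt{2E_0/\lambda}$. Let $y_i$ be the clean message of machine
$i$ minus its expectation. It is the mean of $m$ i.i.d.\ centered vectors of norm
at most $b$. Let $\bar y=\frac1m\sum_iy_i$ and
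\[
R=\max_{|J|=2q}\dist\big(\bar y,\conv\{y_i:i\notin J\}\big).
\]
At the mean of the clean messages, the master's objective is at most $R$, as one
sees by taking $J\supseteq I\cup\B$. Taking $I\supseteq\B$, we conclude that $\hw$
is within $R$ of the convex hull of the normal messages. Thus
$F(\hw)-F(w^*)\le E_0+\lambda/2+R$. We claim that
\begin{equation}\label{eq:R}
\E R\lesssim\frac{\sqrt\alpha\,b\log N}{m}+\frac1N
\lesssim\frac{\log^2N}{\lambda}\sqrt{\frac\alpha N}.
\end{equation}
The theorem then follows from the choice of $\lambda$.

If $R>0$, there are a set $J$ of size $2q$ and a unit vector $v$ such that
$\ip v{y_i-\bar y}\le-R$ for all $i\notin J$. The vectors $y_i-\bar y$ sum to zero,
so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
(m-2q)R\le\sum_{i\in J}\ip v{y_i-\bar y}
\le\Big(2q\sum_{i=1}^m\ip v{y_i}^2\Big)^{1/2}.
\end{equation}
Since $\E\sum_i\|y_i\|^2\le b^2$, this proves \eqref{eq:R} when $m\le1250\log N$.
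Assume from now on that $m$ is larger.

Let $\Sigma=\E y_iy_i^\top$ and $\sigma=C_1b\sqrt{\log N}/m$, with $C_1$ a large
constant. We first rule out directions of large variance. If $v$ is a fixed unit
vector with $v^\top\Sigma v\ge\sigma^2$, the Berry--Esseen theorem applies to
$\ip v{y_i}$ with error at most $b/(m\sigma)\le1/C_1$. Hence
$\Pr\{\ip v{y_i}\ge\sigma/50\}\ge0.48$. Let $\chi$ equal $0$ below $\sigma/100$,
equal $1$ above $\sigma/50$, and be linear in between. By symmetrization and
contraction,
\[
\E\sup_{\|v\|=1}\Big(\E\chi(\ip v{y_1})-\frac1m\sum_i\chi(\ip v{y_i})\Big)
\le\frac{200}{\sigma}\cdot\frac bm\le0.02 .
\]
By the bounded difference inequality, with probability at least $1-2/N$ this
supremum is at most $0.04$ and $\|\bar y\|\le\sigma/100$. Then for every unit $v$
with $v^\top\Sigma v\ge\sigma^2$, at least $0.44m>2q$ indices satisfy
$\ip v{y_i-\bar y}>0$. So the vector $v$ in \eqref{eq:CS} has
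$v^\top\Sigma v<\sigma^2$.

Let $\tilde y_i=(I+\Sigma/\sigma^2)^{-1/2}y_i$ and
$S=\|\sum_i\tilde y_i\tilde y_i^\top\|$. For such a $v$ we have
$\sum_i\ip v{y_i}^2\le2S$. As in \citet{rud}, symmetrization and (F4), applied in
the span of the $\tilde y_i$, give
\[
\E S\le m\sigma^2+C\big(\log m\cdot\E\max_i\|y_i\|^2\cdot\E S\big)^{1/2}.
\]
The bounded difference inequality gives $\E\max_i\|y_i\|^2\lesssim b^2(\log m)/m$,
and therefore $\E S\lesssim b^2(\log^2N)/m$. Substituting in \eqref{eq:CS}, and
using $R\le1$ on the exceptional event, proves \eqref{eq:R}. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

All adversaries below choose $\B$ before the data are drawn, and follow the
protocol on altered data. The output is then a randomized function of the altered
data set. We may draw $\D$ and $\B$ at random, since the worst case is at least
the average.

\begin{proposition}\label{prop}
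There is $c_0\in(0,\frac12]$ such that the following holds for every $\ell\ge0$.
On the unit ball of $\R^d$ there is a convex $\ell$-smooth loss, with gradients
bounded by $3$, on which every algorithm has worst-case expected excess risk at
least $c_0\max\{\Delta,\Psi_\ell\}$.
\end{proposition}

The convex bound follows by rescaling. For the strongly convex bound, add
$\frac\lambda2\|w\|^2$ with $\lambda=c_0\delta$, where
$\delta\le\max\{\Delta,\Psi_\ell\}$. The gradients are bounded by $4$, and the
excess risk is still at least $\lambda/2=c_0^2\delta^2/(2\lambda)$. Taking
$\ell=0$ and $\delta=\Delta$ gives the term $\Delta^2$ for every $\kappa\ge1$. If
$\kappa\le2$, then $\Phi_\kappa\le2\Delta^2$ and we are done. If $\kappa>2$, take
$\delta^2=\Phi_{c_0\kappa/2}\ge\frac{c_0}2\Phi_\kappa$ and $\ell=\kappa\lambda/2$.
Then $\delta\le\Psi_\ell$ by \eqref{eq:equiv}, and the smoothness is
$\ell+\lambda\le\kappa\lambda$. Rescaling gives the term $\Phi_\kappa$. It remains
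to prove the proposition.

\subsection{The Term $\Delta$}\label{app:Delta}

This part is the standard two-point argument, as in \citet{yin}. Let
$f(w;x)=-xw_1$, where $x\in\{-1,1\}$ has law $P_\pm$ with mean $\pm\delta$ and
$\delta\le\frac12$. The two excess risks at any $w$ sum to $2\delta$. So if the
laws of the two altered data sets are within total variation $\frac12$, one of the
expected excess risks is at least $\delta/2$. By Pinsker's inequality,
$\mathrm{TV}(P_+^k,P_-^k)\le2\delta\sqrt k$. This settles $\delta=1/(4\sqrt N)$
with no adversary.

For $\delta=\alpha/(8\sqrt n)$, normalize $\max\{P_+^n,P_-^n\}$ to a probability
distribution. It can be written both as $(1-p)P_+^n+pR_+$ and as
$(1-p)P_-^n+pR_-$, for some distributions $R_\pm$ and some $p\le\alpha/4$. Mark
each machine independently with probability $p$. With probability at least
$\frac34$ there are at most $q$ marked machines. In that case they are Byzantine
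and draw their data from $R_\pm$; otherwise no machine is Byzantine. The two laws
are within total variation $\frac12$. Together, the two cases give the lower bound
$\Delta/32$.

\subsection{Planting a Direction}

The next lemma shows that Byzantine machines can tie a random direction $v$ to the
signal $\mu$, so that no learner can follow $\mu$ without following $v$.

\begin{lemma}\label{lem:plant}
Suppose that $a\le\delta$ and $\delta^2\le a/1500$, and let $r=a/(1500\delta)$.
There is a joint law of a distribution $Q$ on $\R^d$ with mean $\mu$, a set $\B$
of at most $q$ machines, an array $X=(x^{i,j})_{i\in[m],j\in[n]}$ and a vector
$v$, with the following properties.
\begin{enumerate}
\item[(i)] Given $(Q,\B)$, the entries in the rows outside $\B$ are i.i.d.\ from
$Q$. The vector $v\sim\mathcal N(0,I/d)$ is independent of $Q$, $\B$ and these
rows.
\item[(ii)] $\mu\sim\mathcal N(0,\delta^2I/d)$, and the average of $Q$ is a mixture
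of laws $\mathcal N(0,\sigma^2I/d)$ with $0\le\sigma^2\le2$.
\item[(iii)] Let $\hw$ be a function of $X$ and of independent randomness, with
$\|\hw\|\le1$. If $\E\ip\hw\mu\ge\delta/2$, then $\E\ip\hw v\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The case $q\le n$.} Let $\mu\sim\mathcal N(0,\delta^2I/d)$,
$Q=\mathcal N(\mu,I/d)$ and $x^{i,j}=\mu+\xi^{i,j}$, with independent
$\xi^{i,j}\sim\mathcal N(0,I/d)$. Let $\B$ be an independent uniformly random set
of $q$ machines, and let
\[
v=\frac1{\sqrt{qn}}\sum_{i\in\B}\sum_{j=1}^n\xi^{i,j}.
\]
Properties (i) and (ii) are immediate. The centered vector
$\sum_{i,j}\xi^{i,j}-\mu/\delta^2$ is jointly Gaussian with $X$ and uncorrelated
with every $x^{i,j}$, so it is independent of $X$. Averaging first over $\B$, which
is independent of $X$, we obtain
\[
\E\ip\hw v=\frac{\alpha}{\sqrt{qn}}\,\E\Big\langle\hw,\sum_{i,j}\xi^{i,j}\Big\rangle
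=\frac{\sqrt{qn}}{N\delta^2}\,\E\ip\hw\mu .
\]
Since $\sqrt{qn}/N\ge a/2$, property (iii) follows.

\emph{The case $q>n$.} Let $p=q/(128N)\in[a/256,\,a]$ and
$k=\lceil\delta^2/p^2\rceil$. The hypotheses give $k\le2\delta^2/p^2$ and
$(k+1)p\le3\delta^2/p\le1$. Let $\sigma=\delta(1-p)/(p\sqrt k)\le1$, and draw
independent $u_0,\dots,u_k\sim\mathcal N(0,I/d)$. Independently, each entry of $X$
receives each label $l\in\{0,\dots,k\}$ with probability $p$, and no label with
the remaining probability. The entry equals $\sigma u_l$ if it has label $l$, and
$0$ if it has none. Let $I_l$ indicate that label $l$ occurs at most $q$ times. By
Markov's inequality, $\Pr\{I_l=0\}\le1/128$.

The required law is this one conditioned on $I_0=1$. We take $v=u_0$, let $\B$ be
the set of rows containing label $0$, and let $Q$ be the law of an entry given
$u_1,\dots,u_k$ and given that it does not have label $0$. Then
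$\mu=\delta k^{-1/2}\sum_{l\ge1}u_l$. The conditioning involves only the positions
of label $0$, so (i) and (ii) hold.

For (iii), let $Y_l=\ip\hw{u_l}$, and let $\E_0$ denote expectation before
conditioning. Permuting the labels together with the $u_l$ leaves $X$ unchanged,
so the pairs $(I_l,Y_l)$ are exchangeable. Hence
\[
k\,\E_0[I_0Y_0]=\E_0\sum_{l\ge1}I_lY_l\ge
\E_0\Big[I_0\sum_{l\ge1}Y_l\Big]-\E_0\Big\|\sum_{l\ge1}(I_l-I_0)u_l\Big\| .
\]
The labels are independent of the $u_l$, so the last term is at most
$\sqrt{2k/128}=\sqrt k/8$. Dividing by $k\Pr\{I_0=1\}$ gives
\[
\E\ip\hw v\ge\frac1{\sqrt k}\Big(\frac{\E\ip\hw\mu}{\delta}-\frac14\Big)
\ge\frac{p}{4\sqrt2\,\delta}\ge r .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

By Appendix~\ref{app:Delta}, we may assume that $\Psi_\ell\ge10^4\Delta$. Let
$\delta=10^{-4}\Psi_\ell$. Then $\delta\ge\max\{a,N^{-1/2}\}$ and
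$\delta^2\le10^{-8}a$, so Lemma~\ref{lem:plant} applies. Its parameter $r$
satisfies $a/\Psi_\ell\le r\le1$. Let $g=\min\{1,r^2d/N\}$. By \eqref{eq:equiv} and
monotonicity in $r$,
\begin{equation}\label{eq:key}
g\min\{r,\ell r^2\}\ge10^4\delta,\qquad\text{and hence}\qquad
d\ge r^2d\ge gN\ge10^4\delta N\ge10^4/\delta .
\end{equation}

\paragraph{The loss.}
Let $\Pi$ be the projection onto the ball of radius $2$. Define
$H(y)=\int_0^y\min\{1,\ell\tau\}\,d\tau$ for $y\ge0$, and $H(y)=0$ for $y<0$. This
function is convex and nondecreasing, and $H(y)\ge\frac12\min\{y,\ell y^2\}$ for
$y\ge0$. A data point is a pair $z=(x,A)$ of a vector and a finite set of vectors.
Its loss is
\[
f(w;z)=-\ip{\Pi x}{w}+H\big(\dist(w,K_A)\big),\qquad
K_A=\{w:\ip{\Pi v'}{w}\le r/2\ \text{for all }v'\in A\}.
\]
The second term is a Moreau envelope of the distance to a convex set. It is
therefore convex, $1$-Lipschitz and $\ell$-smooth, and $f$ is as required.

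\paragraph{The distribution and the attack.}
Let $\gamma=g/64$ and $M=\lceil(1-\gamma)^{-N}\rceil\le2e^{r^2d/32}$. Draw $(Q,\B)$
as in Lemma~\ref{lem:plant}, and independently draw i.i.d.\
$v_1,\dots,v_M\sim\mathcal N(0,I/d)$. Under $\D$, the vector $x$ has law $Q$, and
$A$ contains each $v_l$ independently with probability $\gamma$.

Let $\mathcal U$ be the event that some $v_l$ belongs to none of the $N$ sampled
sets. It depends only on the inclusion indicators, and
$\Pr(\mathcal U)\ge1-1/e\ge\frac12$. On $\mathcal U$, the Byzantine machines let
$v$ be the first such $v_l$. They keep their sets $A$, and redraw their vectors $x$
from the conditional law in Lemma~\ref{lem:plant}, given $Q$, $\B$, the normal rows
and $v$. Outside $\mathcal U$ they do nothing.

From now on, expectations are conditional on $\mathcal U$. Given the inclusion
indicators, $v$ is Gaussian and independent of $Q$, $\B$, the normal rows and the
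other $v_l$. By (i), the tuple $(Q,\B,X,v)$ has the law in the lemma, and it is
independent of the sampled sets. Thus (iii) applies to the output $\hw$ of any
algorithm.

\paragraph{The excess risk.}
Let $y\sim\mathcal N(0,\sigma^2I/d)$ with $\sigma^2\le2$. Since
$(\|y\|-2)_+\le(\|y\|^2-\sigma^2)^2/32$, we have
\begin{equation}\label{eq:clip}
\E\|y-\Pi y\|\le1/d .
\end{equation}
Write $F(w)=-\ip{\mu'}w+\pen(w)$, where $\mu'=\E_{x\sim Q}\Pi x$ and $\pen\ge0$ is
the expected penalty. By (ii) and \eqref{eq:clip}, $\E\|\mu'-\mu\|\le1/d$.

We compare $\hw$ with $w^\circ=\mu/\|\mu\|$, which is independent of the $v_l$. Its
penalty is at most $1$, because $0\in K_A$, and it vanishes unless
$\ip{v_l}{w^\circ}>r/2$ for some $l$. So
$\E\pen(w^\circ)\le Me^{-r^2d/8}\le32/(r^2d)$. By \eqref{eq:key},
$2/d+32/(r^2d)\le\delta/20$. Therefore
\[
\E\big[F(\hw)-F(w^*)\big]\ge\big(\E\|\mu\|-\E\ip\hw\mu\big)+\E\pen(\hw)
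-\frac\delta{20}.
\]
The first two terms on the right are nonnegative. We show that one of them is at
least $\delta/4$.

If $\E\ip\hw\mu<\delta/2$, the first term is at least $\delta/4$, because
$\E\|\mu\|\ge\E\|\mu\|_1/\sqrt d=\sqrt{2/\pi}\,\delta$. Otherwise (iii),
\eqref{eq:key} and \eqref{eq:clip} give $\E\ip\hw{\Pi v}\ge r-1/d\ge3r/4$. A fresh
set $A$ contains $v$ with probability $\gamma$, and in that case
$\dist(\hw,K_A)\ge\frac12(\ip\hw{\Pi v}-r/2)$. By Jensen's inequality and
\eqref{eq:key},
\[
\E\pen(\hw)\ge\gamma H(r/8)\ge\frac{g\min\{r,\ell r^2\}}{8192}\ge\delta .
\]
In both cases, the expected excess risk given $\mathcal U$ is at least $\delta/5$.
The excess risk is nonnegative, so its unconditional expectation is at least
$\delta/10=10^{-5}\Psi_\ell$. \qed

\end{document}
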